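# Learning Acyclic Quantified Boolean Queries with an Optimal Number of Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

A user can specify a quantified query by labeling sets of tuples as *answers* or *non-answers*. Abouzied, Angluin, Papadimitriou, Hellerstein and Silberschatz showed that $O(kn\lg n+n^{\theta+1})$ such questions identify a *role-preserving qhorn* query with $n$ propositions, $k$ expressions and causal density $\theta$. We reduce this number to the optimal $O(kn)$, and we do so for the larger class of all *acyclic* qhorn queries. We also determine the price of keeping questions small. For fixed causal density $\theta$ and depth $d$, with at most $s\ge n+k$ tuples per question, $O(kn+n^{\theta^d-1}/s)$ questions and polynomial time suffice, and both terms are necessary. For role-preserving queries we obtain the optimal leading constant as well.

## 1. Introduction

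Suppose you are ordering a bouquet. You want every rose to be red, every red flower to have a long stem, and at least one flower to be fragrant. You do not spell out these rules. Instead, the florist holds up one bouquet after another, and you accept or reject each. How many bouquets must you see before the florist knows what you want? Does it help if the bouquets are large?

Abouzied et al. [1] formalized such exchanges as the learning of *qhorn* queries, which are conjunctions of quantified Horn expressions. They showed that cyclic implications can force exponentially many questions. Their main algorithm learns *role-preserving* queries, in which the conclusion of one rule is never a condition of another. It asks $O(kn\lg n+n^{\theta+1})$ questions, against lower bounds of order $kn$ and $(n/\theta)^{\theta-1}$.

This leaves a gap in each term. It also leaves out your bouquet, since being red is both a conclusion and a condition. We close both gaps and allow arbitrary chains of rules without cycles.

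### 1.1 Our contributions

We prove the following:

1. Every acyclic qhorn query can be learned with $O(kn)$ questions. If its depth is at most $d$ and universal expressions are learned with $s+1$ tuples per question, then $O(kn+n^{\theta^d-1}/s)$ questions suffice. Existential conjunctions need at most $n+k$ tuples per question. The algorithm is deterministic, and it runs in polynomial time for fixed $\theta$ and $d$ (§3.1).
2. Both terms are optimal for fixed $\theta$ and $d$, even for randomized learners (Corollary 3.8).
3. Role-preserving queries are the case $d=1$. Even with the two-tuple questions that [1] uses for universal expressions, we need only $O(kn+n^{\theta-1})$ questions when $\theta$ is given and $O(kn+n^{\theta})$ when it is not (§3.2).
4. With larger questions, a role-preserving query whose expressions have $r_1,\dots,r_k$ variables can be learned with $\sum_i\lg\binom n{r_i}+O(k\lg n)$ questions. For polynomial $k$, the worst-case number of questions is therefore $kn\pm O(k\lg n)$ (§3.2).

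## 2. Preliminaries

Let $V$ be a set of $n\ge2$ Boolean variables. We identify a **tuple** with its set of true variables, so $V$ is the all-true tuple. We write $t-x$ for $t\setminus\{x\}$. An **object** is a set of tuples. Let
$$N_j=\sum_{i\le j}\binom ni\le\min\{2^n,\;n^j+1\}.$$

### 2.1 Qhorn

A qhorn query of **size** $k\ge1$ is a conjunction of $k$ expressions of two kinds:

- An *existential conjunction* $\exists C$ requires some tuple of the object to contain $C$.
- A *universal Horn expression* $\forall B\to h$ has a possibly empty *body* $B$ and a *head* $h\notin B$. It requires every tuple containing $B$ to contain $h$. Its *guarantee clause* also requires some tuple to contain $B\cup\{h\}$.

The existential Horn expressions of [1] are equivalent to their guarantee clauses, so they belong to the first kind. A body of $h$ is *dominated* if it properly contains another body of $h$. The **causal density** is the largest number of non-dominated bodies of one head.

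A **membership question** presents an object, and the user says whether it is an answer to the target query. The learner must output an equivalent query. It is not given $k$.

#### 2.1.1 Acyclic qhorn

We call an unquantified implication $B\to h$ a **clause**. A **model** of a set of clauses is a tuple that satisfies all of them. The **closure** of a set of variables is the least model containing it.

**Definition 2.1.** A set of clauses is **acyclic** if it has a *topological order*, that is, an order of $V$ in which each body precedes its head. A variable that is not a head has **level** 0. The level of a head is one plus the largest level in its bodies, where an empty maximum is 0. The **depth** is the largest level.

We apply these terms to a query through its universal expressions. The **role-preserving** queries are exactly those of depth at most 1.

**Definition 2.2.** A variable $x$ is **$\Gamma$-forced** by a tuple $t$ if the clause set $\Gamma$ contains a clause $B\to x$ with $B\subseteq t$.

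**Lemma 2.1.** *Let $t$ be a model of an acyclic set $\Gamma$, and let $U$ consist of the variables of $t$ that are not $\Gamma$-forced by $t$.*

*(a) Removing any subset of $U$ from $t$ leaves a model. For $x\in t\setminus U$, the tuple $t-x$ is not a model.*

*(b) The closure of $U$ is $t$, and every set with closure $t$ contains $U$.*

*Proof:* (a) A removal can violate only a clause whose head was removed and whose body lies in $t$. If $x$ is forced, the forcing body lies in $t-x$.

(b) Each variable of $t\setminus U$ has a body made of earlier variables of $t$. By induction along the order, it lies in the closure of $U$. If $x\in U$, then every subset of the model $t-x$ has its closure inside $t-x$. ∎

#### 2.1.2 Normalizing the target query

For the analysis, take the non-dominated clauses of an acyclic target. Repeatedly delete a clause or a body variable, as long as this leaves the models unchanged. Call the result $\Sigma$. Neither the depth nor the number of clauses of any head increases. Every clause $B\to h$ of $\Sigma$ has two properties:

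- **R1.** No proper subset of $B$ has $h$ in its closure.
- **R2.** Some tuple violates $B\to h$ and satisfies the other clauses of $\Sigma$.

We call the models of $\Sigma$ **legal**. Let $\mathcal C$ consist of the closures of the variable sets of all $k$ expressions. An object is an answer exactly when all its tuples are legal and each member of $\mathcal C$ is contained in one of them.

To **test** a set $T$ of tuples is to ask the question $T\cup\{V\}$. The tuple $V$ is legal and meets every existential requirement. So the test *passes*, meaning that the question is an answer, exactly when every tuple of $T$ is legal.

## 3. Query Learning

### 3.1 Learning acyclic qhorn

**Theorem 3.1.** *Given integers $\theta,d,s\ge1$, let $w=\theta^d-1$. Acyclic qhorn queries of causal density at most $\theta$ and depth at most $d$ can be learned deterministically with*
$$O(kn)+2N_w/s$$
*questions, in time $N_w\cdot\mathrm{poly}(n,k)$. The hidden constants are absolute. Questions for universal expressions have at most $s+1$ tuples, and questions for existential conjunctions have at most $n+k$ tuples.*

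*Proof:* We first learn $\Sigma$ with at most $4kn+(N_{\theta^{d-1}}+N_w)/s+2$ questions (Lemma 3.4). If $\theta\ge2$ then $\theta^{d-1}\le w$, and if $\theta=1$ then $N_{\theta^{d-1}}=n+1$. We then learn the existential conjunctions with at most $k(n+1)+1$ questions (Lemma 3.6). The same lemmas give the time and size bounds. ∎

Taking $s=N_w$ gives $O(kn)$ questions. If only the number of questions matters, no parameters need be known, since we can take $\theta=s=2^n$ and $d=n$. Theorem 3.5 shows that large questions are unavoidable when $\theta$ or $d$ is large.

#### 3.1.1 Learning bodies from a counterexample

The learner maintains a set $\Gamma\subseteq\Sigma$ of known clauses, initially empty. A **counterexample** is an illegal model of $\Gamma$.

In a role-preserving query, we can find a body by switching off non-head variables one at a time. In a deeper query, switching off $x$ may violate an unknown clause with head $x$. That outcome says nothing about the body we are seeking, and $x$ may have to be tried many times. We avoid wasting these questions by using them to learn a clause for $x$.

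Each variable $y$ has at most one open **record** $(t_y,M_y)$. The tuple $t_y$ contains an unknown body of $y$, and $M_y$ holds the variables already confirmed to be in that body.

**Algorithm 1: Extract($u$), for a counterexample $u$**

1. List the false variables $z_1,\dots,z_m$ of $u$ in a topological order of $\Gamma$. Let $u_i=V\setminus\{z_1,\dots,z_i\}$. By binary search, find $i$ such that $u_{i-1}$ is legal and $u_i$ is illegal. Open the record $(u_{i-1},\emptyset)$ for $z_i$.
2. While some record is open, choose an open record $(t_h,M_h)$ with $|t_h|$ smallest, and put $t=t_h$. A *candidate* is a variable $x\in t\setminus M_h$ that is not $\Gamma$-forced by $t$ and has no open record with $t_x=t$.

   If there is no candidate, add $M_h\to h$ to $\Gamma$ and close the record. Otherwise take any candidate $x$:
   - (a) If $t-x$ is illegal, set $t_x\leftarrow t$. If $x$ had no open record, this opens one with $M_x=\emptyset$.
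   - (b) If $t-x$ and $t-x-h$ are both legal, add $x$ to $M_h$.
   - (c) If $t-x$ is legal and $t-x-h$ is illegal, set $t_h\leftarrow t-x$.

For example, let $\Sigma=\{x_1\to x_2,\ x_2x_3\to x_4\}$, $\Gamma=\emptyset$ and $u=1110$. We open a record for $x_4$ at $1111$. Trying $x_2$ gives case (a) and opens a second record. Continuing with $x_4$, trying $x_1$ gives case (c) and moves its record to $0111$. Now $x_2$ and $x_3$ both give case (b), and we learn $x_2x_3\to x_4$. The second record then yields $x_1\to x_2$.

**Lemma 3.2.** *Extract adds $r\ge1$ new clauses to $\Gamma$, all belonging to $\Sigma$. It asks at most $\lceil\lg n\rceil+2nr$ questions of at most two tuples each.*

*Proof:* We show that the open records satisfy three invariants:

- **I1.** The tuple $t_y$ is legal and contains $y$. It $\Sigma$-forces $y$ but does not $\Gamma$-force $y$.
- **I2.** Each variable of $M_y$ belongs to every $\Sigma$-body of $y$ contained in $t_y$, and is not $\Sigma$-forced by $t_y$.
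- **I3.** The tuples $t_y$ form a chain under inclusion.

Note that I1 and I2 imply $M_y\subseteq t_y-y$.

*Step 1.* Since $u_0=V$ is legal and $u_m=u$ is not, a binary search that keeps one legal and one illegal endpoint finds $i$. Every $u_j$ is a model of $\Gamma$. Indeed, each $\Gamma$-body of a variable $z_l$ contains a false variable of $u$, and that variable precedes $z_l$. Lemma 2.1(a), applied to $\Sigma$ and to $\Gamma$, now gives I1. The other invariants are immediate.

*Updating a record.* Replacing $t_y$ by a subset preserves I2. Each new tuple is contained in the smallest tuple of the chain, so I3 is preserved too. A candidate is never $h$, because $t_h=t$. The remaining checks use Lemma 2.1(a):

- In case (a), $t$ $\Sigma$-forces $x$. It does not $\Gamma$-force $x$, because $x$ is a candidate. So I1 holds for $x$.
- In case (b), $t$ does not $\Sigma$-force $x$, and $t-x$ does not $\Sigma$-force $h$. Hence every body of $h$ inside $t$ contains $x$, and I2 holds for $h$.
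- In case (c), $t-x$ $\Sigma$-forces $h$. As a subset of $t$, it does not $\Gamma$-force $h$. So I1 holds for $h$.

*Closing a record.* Suppose there is no candidate. Then each variable of $t\setminus M_h$ is $\Sigma$-forced by $t$, either through $\Gamma$ or by I1. By I2, $M_h$ is exactly the set of variables of $t$ that are not $\Sigma$-forced. By Lemma 2.1(b) its closure is $t$, which contains $h$.

Let $B\subseteq t$ be a $\Sigma$-body of $h$. Then $M_h\subseteq B$ by I2, so $M_h=B$ by R1. This clause is new by I1. Adding it to $\Gamma$ does not affect the other records, since they have different heads.

*Cost.* For each record, $|t_y\setminus M_y|$ lies between 1 and $n$. Each of (a), (b) and (c) either opens a record or strictly decreases this quantity for one record. In case (a), the decrease holds because an existing $t_x$ contains $t$ by I3 and differs from $t$ by the definition of a candidate.

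Each record is thus charged for at most $n$ steps of at most two questions. At most $n$ records are open at once, and each closing uses up a clause of $\Sigma\setminus\Gamma$. So the algorithm terminates, having opened exactly $r$ records. ∎

#### 3.1.2 Learning universal Horn expressions

It remains to find counterexamples. Every missing clause has one with few false variables.

**Lemma 3.3.** *Let $\Gamma\subseteq\Sigma$, let $B\to h$ belong to $\Sigma\setminus\Gamma$, and let $h$ have level $j$ in $\Gamma$. There is a set $F$ of at most $\theta^j-1$ body variables of $\Gamma$, disjoint from $B\cup\{h\}$, such that $V\setminus F$ is a model of $\Gamma$ that does not $\Gamma$-force $h$.*

*Proof:* By R2, some model $c$ of $\Gamma$ contains $B$ and omits $h$. For each $y\notin c$, every $\Gamma$-body of $y$ has a variable outside $c$. Choose one such variable from each body and call these the children of $y$. Let $F$ be the set of proper descendants of $h$.

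Children have lower levels than their parents, so $h\notin F$. Also $F$ avoids $B$, since $B\subseteq c$. Every $\Gamma$-body of a variable in $F\cup\{h\}$ meets $F$. Hence $V\setminus F$ is a model of $\Gamma$ that does not force $h$.

One body of $h$ is missing from $\Gamma$, so $h$ has at most $\theta-1$ children. Every other variable has at most $\theta$. Therefore
$$|F|\le(\theta-1)\sum_{i<j}\theta^i=\theta^j-1.\qquad∎$$

We save questions in two ways. One question can carry $s$ tuples. One tuple can examine many heads at once, provided that none of them occurs in a body. A first pass identifies heads with this property.

**Algorithm 2: Learn universal Horn expressions**

Each pass has a list of sets $Z$ and a rule that turns each set into a tuple, its *probe*. To **scan** the list, divide it into batches of $s$ sets, the last possibly smaller. For the current batch, compute the probes from the current $\Gamma$ and test those that are models of $\Gamma$. If the test passes, move to the next batch. Otherwise find an illegal probe $u$ by repeated halving, call Extract($u$), and repeat the batch.

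1. Scan all $Z\subseteq V$ with $|Z|\le\theta^{d-1}$. The probe is $V\setminus Z$.
2. Let $H$ be the set of variables that now have level $d$ in $\Gamma$.
3. Scan all $Z\subseteq V\setminus H$ with $|Z|\le w$. The probe is obtained from $V\setminus Z$ by removing every variable of $H$ that is not $\Gamma$-forced by $V\setminus Z$.

**Lemma 3.4.** *Algorithm 2 ends with $\Gamma=\Sigma$. It asks at most $4kn+(N_{\theta^{d-1}}+N_w)/s+2$ questions of at most $s+1$ tuples, and runs in time $N_w\cdot\mathrm{poly}(n,k)$.*

*Proof:* Since $\Gamma$ only grows, a model of $\Gamma$ was also a model at every earlier time.

Suppose $B\to h$ is missing after step 1 and $h\notin H$. Take $F$ from Lemma 3.3 and put $Z=F\cup\{h\}$. Then $|Z|\le\theta^{d-1}$. The tuple $V\setminus Z$ is a model of $\Gamma$ by Lemma 2.1(a), so it was included in the test that its batch passed. But it violates $B\to h$, a contradiction.

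Hence all clauses missing after step 1 have their heads in $H$. Moreover, no body of $\Sigma$ meets $H$, since its head would have level greater than $d$.

Suppose $B\to h$ is still missing after step 3. Apply Lemma 3.3 to the final $\Gamma$. The set $F$ avoids $H$ and has size at most $w$, so it was scanned. Consider its probe $p$ at the time its batch passed. At that time $V\setminus F$ was a model of $\Gamma$ that did not force $h$. So $h\notin p$, and $p$ was a model of $\Gamma$ by Lemma 2.1(a). Thus $p$ was included in the test. But $B$ avoids both $F$ and $H$, so $B\subseteq p$ and $p$ is illegal. This is again a contradiction.

Each batch ends with one passing test. These tests number at most $(N_{\theta^{d-1}}+N_w)/s+2$. A failing test has at most $2^n$ distinct tuples, so halving takes at most $n$ questions. If Extract then finds $r$ clauses, the failure costs at most
$$1+n+\lceil\lg n\rceil+2nr\le4nr$$
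questions. The values of $r$ sum to at most $k$. Each batch is computed at most $k+1$ times, which gives the time bound. ∎

The exponent $w$ cannot be lowered. The next construction extends the depth-1 construction of [1, Theorem 3.6] along a tree.

**Theorem 3.5.** *Let $\theta\ge2$, $d\ge1$ and $w=\theta^d-1<n$. Put $k_0=\theta+1$ if $d=1$, and $k_0=\theta n$ otherwise. Suppose a randomized learner identifies, with probability at least $2/3$, every acyclic query of size at most $k_0$, causal density at most $\theta$ and depth at most $d$. Then on some such query it shows at least $\frac13\lfloor(n-1)/w\rfloor^w$ tuples in expectation.*

*Proof:* Take a tree with all leaves at depth $d$. Its root has $\theta-1$ children and every other internal node has $\theta$, so there are $w$ non-root nodes. Give the root the block $\{h\}$. Give the other nodes disjoint blocks of $b=\lfloor(n-1)/w\rfloor$ further variables each, and let $X$ be the union of these $w$ blocks.

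The query $q_0$ consists of $\exists V$ and all expressions $\forall Y\to y$, where $Y$ is the block of a non-root node and $y$ lies in its parent's block. For each of the $b^w$ sets $F$ that pick one variable from every non-root block, let
$$q_F=q_0\ \wedge\ \forall(X\setminus F)\to h.$$
These queries meet the stated bounds. The conjunction $\exists V$ implies all their guarantee clauses.

Suppose a tuple satisfies the clauses of $q_0$ and violates the extra clause of $q_F$. Then $h$ is false and all of $X\setminus F$ is true. A false variable in one block requires a false variable in each child block. Going down the tree, we find that the false variables within $X\cup\{h\}$ are exactly $F\cup\{h\}$. Call a tuple with this pattern *$F$-critical*.

The queries $q_0$ and $q_F$ agree on every object without an $F$-critical tuple. They disagree on $\{V,\ V\setminus(F\cup\{h\})\}$. With the same random choices, the runs on $q_0$ and $q_F$ coincide until an $F$-critical tuple is shown. The output is equivalent to $q_0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So the run on $q_0$ shows an $F$-critical tuple with probability at least $1/3$. No tuple is critical for two sets $F$, and summing over $F$ proves the theorem. ∎

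For example, with $\theta=2$ and $d=\lfloor\lg(n/2)\rfloor$, every learner must show $2^{\Omega(n)}$ tuples, although $O(kn)$ questions suffice.

#### 3.1.3 Learning existential conjunctions

We now know $\Sigma$. Number the variables $x_1,\dots,x_n$ in a topological order. Compare tuples as binary numbers, with $x_1$ most significant. For a tuple $u$, define
$$D(u)=\Big\{\big(u\cap\{x_1,\dots,x_{i-1}\}\big)\cup\{x_{i+1},\dots,x_n\}\ :\ x_i\in u\Big\}.$$
For example, $D(1010)=\{0111,1001\}$. For every tuple $c$,
$$c<u\iff c\text{ is contained in a member of }D(u).\tag{1}$$
Indeed, every member of $D(u)$ is less than $u$, and so are its subsets. Conversely, if $c<u$ and they first differ at $x_i$, then the member for $x_i$ contains $c$.

If $c$ is legal, that member is also legal. It agrees with $c$ on $x_1,\dots,x_i$, so it satisfies the clauses with those heads, and it makes all later heads true. Thus, for legal $c$, (1) also holds for the set $L(u)$ of legal members of $D(u)$.

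**Algorithm 3: Learn existential conjunctions**

Start with $\mathcal K=\emptyset$. While $\mathcal K$ is a non-answer, use binary search to find the largest $u$ for which $\mathcal K\cup L(u)$ is a non-answer, and add $u$ to $\mathcal K$. Output the universal expressions of $\Sigma$ together with $\exists C$ for all $C\in\mathcal K$.

The empty object is always a non-answer, so it need never be shown.

**Lemma 3.6.** *Algorithm 3 outputs a query equivalent to the target. It runs in polynomial time and asks at most $k(n+1)+1$ questions of at most $n+k$ tuples.*

*Proof:* Assume inductively that $\mathcal K\subseteq\mathcal C$, so all tuples shown are legal. If $\mathcal K$ is a non-answer, let $C^*$ be the numerically largest member of $\mathcal C$ contained in no member of $\mathcal K$. By (1),
$$\mathcal K\cup L(u)\text{ is an answer}\iff C^*<u.\tag{2}$$
Binary search therefore finds $C^*$ with $n$ questions. There are at most $|\mathcal C|\le k$ iterations.

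At the end, every member of $\mathcal C$ is contained in a member of $\mathcal K$, so the two families impose the same requirement. Each guarantee clause of $\Sigma$ is implied by a guarantee clause of the target, so these add no further requirement. ∎

The matching lower bound is the counting argument of [1, Theorem 3.9]. We repeat it with the constants needed in §3.2.

**Proposition 3.7.** *Let $k\le\binom nr$. Learning $k$ conjunctions of $r$ variables each, with success probability $2/3$, takes at least $k\lg\binom nr-k\lg k-1$ questions in the worst case. For $r=\lfloor n/2\rfloor$, this is at least $k(n-\lg(n+1)-\lg k)-1$.*

*Proof:* Put $m=\binom nr$. There are $\binom mk\ge(m/k)^k$ inequivalent targets. For fixed random choices, $Q$ questions identify at most $2^Q$ of them. Hence $2^Q\ge\frac23(m/k)^k$. Finally, $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$. ∎

**Corollary 3.8.** *Fix $\theta,d\ge1$, and define $k_0$ as in Theorem 3.5. Let $k_0\le k\le2^{n/2}$ and $s\ge n+k$. Consider acyclic queries of size at most $k$, causal density at most $\theta$ and depth at most $d$. With at most $s$ tuples per question, the optimal worst-case number of questions, deterministic or randomized, is*
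$$\Theta\big(kn+n^{\theta^d-1}/s\big).$$

*Proof:* For the upper bound, apply Theorem 3.1 with $s-1$ in place of $s$. Proposition 3.7 gives the first term of the lower bound. Theorem 3.5 gives the second when $\theta\ge2$. When $\theta=1$, the second term is less than 1. ∎

### 3.2 Learning role-preserving qhorn

The algorithm of [1] is not told $\theta$. At depth 1 we can determine what this knowledge is worth.

**Theorem 3.9.** *For every $s\ge1$, role-preserving queries can be learned with $O(kn+n^{\theta-1}/s)$ questions if a bound $\theta\ge1$ on causal density is given, and with $O(kn+n^{\theta}/s)$ questions if it is not. The question sizes are those of Theorem 3.1. For fixed $\theta$, both algorithms run in polynomial time, and any learner must show $\Omega(n^{\theta-1})$ and $\Omega(n^\theta)$ tuples, respectively, on some target.*

*Proof:* For given $\theta$, apply Theorems 3.1 and 3.5 with $d=1$. The lower bound is trivial when $\theta=1$.

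Suppose $\theta$ is not given. For $d=1$, steps 1 and 2 of Algorithm 2 do not use $\theta$. In step 3, scan the sets by size $i=0,1,\dots$, and stop after size $i$ if no head has more than $i$ bodies in $\Gamma$. The last size is at most the true causal density, and separate batches for each size add at most $k+1$ tests.

At depth 1, the set $F$ of Lemma 3.3 has at most one variable for each $\Gamma$-body of $h$. It has therefore been scanned, and the proof of Lemma 3.4 applies.

For the lower bound, a learner that is not given $\theta$ must also be correct at density $\theta+1$. Apply the proof of Theorem 3.5 with $\theta+1$ and $d=1$. Its expensive target $q_0$ has density $\theta$. ∎

Short expressions should cost fewer than $n$ questions each. Define
$$\ell(q)=\sum_E\lg\binom n{|E|}\le kn,$$
where $E$ ranges over the variable sets of the $k$ expressions of $q$. Up to $O(k\lg n)$, this is the number of bits needed to write down the expressions one by one.

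**Theorem 3.10.** *Given $\theta\ge1$ and $s\ge n$, a role-preserving query $q$ of causal density at most $\theta$ can be learned with*
$$\ell(q)+O(k\lg n)+N_{\theta-1}/s$$
*questions of at most $\max\{s+1,n+k\}$ tuples, in time $N_{\theta-1}\cdot\mathrm{poly}(n,k)$.*

We replace binary search by a weighted search based on the alphabetic code of Gilbert and Moore [7].

**Lemma 3.11.** *Let $\Delta$ be a known acyclic clause set, with the variables in topological order. Let $c$ be an unknown model with $f$ false variables and with $a$ true variables that it does not $\Delta$-force. We can find $c$ in polynomial time with at most $\lg\binom{a+f}{a}+\lg(n+1)+2$ comparisons of the form "is $c<u$?".*

*Proof:* Define a distribution on models as follows. Draw $\rho$ uniformly from $[0,1]$ and process the variables in order. Set a variable to true if the earlier ones force it, and otherwise set it to true with probability $\rho$. The model $c$ has probability
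$$\pi(c)=\int_0^1\rho^a(1-\rho)^f\,d\rho=\frac1{(a+f+1)\binom{a+f}{a}}.$$
The same formula gives the probability of any prefix that violates no clause. So the total probability of the tuples less than a given $u$ is computable in polynomial time.

Divide $[0,1)$ into consecutive half-open intervals, one for each model in order, with lengths given by $\pi$. Let $\mu$ be the midpoint of the interval of $c$. Midpoints increase with the order. Hence "is $\mu<\alpha$?" is either trivially true or a comparison $c<u$, and we can compute $u$ by binary search on the cumulative probabilities.

Bisect $[0,1)$, keeping the half that contains $\mu$, until the remaining interval lies within the interval of a single model. That model is $c$. This happens once the length is at most $\pi(c)/2$, so $\lceil\lg(2/\pi(c))\rceil$ comparisons suffice. ∎

*Proof of Theorem 3.10:* In a role-preserving query, a set of non-head variables has $h$ in its closure only if it contains a body of $h$. Also, a non-dominated body of $h$ together with all other heads violates no other non-dominated clause. So $\Sigma$ consists of exactly the non-dominated clauses of $q$.

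*Heads.* A variable $x$ is a head exactly when $V-x$ is illegal. Test these tuples together, halve a failing set to find a head, and repeat with the remaining variables. This finds the set $H$ of all heads with $O(k\lg n)$ questions.

*Bodies.* Run step 3 of Algorithm 2 with this $H$, with $w=\theta-1$, and starting from $\Gamma=\emptyset$. Its correctness required only that missing clauses have heads in $H$ and that no body meets $H$. We replace the treatment of a failing test by three steps.

1. Halve the probes down to a failing set $T$ of at most $\lfloor s/n\rfloor$ tuples. This takes $O(\lg n)$ questions.
2. For $H'\subseteq H$, the test of $\{p\cup(H\setminus H'):p\in T\}$ fails exactly when a tuple of $T$ violates a clause with head in $H'$. Halving $H$ therefore finds a violated head $h$ with $O(\lg n)$ questions.
3. Let $P=\{p\in T:h\notin p\}$. Let $B$ be the numerically smallest $\Sigma$-body of $h$ contained in a member of $P$. The clause $B\to h$ is new, because the probes are models of $\Gamma$. For any $u$, test the at most $s$ tuples
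$$\big((p\cap v)\cup H\big)-h\qquad(p\in P,\ v\in D(u)).$$
This test fails exactly when some $p\cap v$ contains a body of $h$. By (1), that happens exactly when $B<u$. Find $B$ using Lemma 3.11 with $\Delta=\emptyset$, and add $B\to h$ to $\Gamma$.

Let $E=B\cup\{h\}$. Since $\binom n{|B|}\le n\binom n{|E|}$, this expression costs at most $\lg\binom n{|E|}+O(\lg n)$ questions. The tests that end the batches number at most $N_{\theta-1}/s+1$.

*Conjunctions.* Start Algorithm 3 with $\mathcal K$ consisting of the closures of the sets $B\cup\{h\}$ just learned. These belong to $\mathcal C$, so the proof of Lemma 3.6 still applies. Find each $C^*$ using (2) and Lemma 3.11 with $\Delta=\Sigma$.

Each $C^*$ is the closure of the variable set $E$ of an expression not yet charged. Lemma 2.1(b) gives $a\le|E|$, and $E\subseteq C^*$ gives $f\le n-|E|$. Hence $\binom{a+f}{a}\le\binom n{|E|}$. Summing over the expressions proves the theorem. ∎

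Now take $s=\max\{n,N_{\theta-1}\}$, and let $k$ be polynomial in $n$. On queries made of $k$ conjunctions of any common length, Proposition 3.7 matches Theorem 3.10 up to an additive $O(k\lg n)$. In particular, the worst-case number of questions for role-preserving queries is $kn\pm O(k\lg n)$.

## 4. Related Work

**Learning Qhorn Queries:** The model is due to Abouzied et al. [1]. So are the use of the all-true tuple to isolate universal expressions and the search for a new body by falsifying one variable in each known body. We know of no later improvement to their bounds. Their Theorem 3.6 states a lower bound of $\Omega((n/\theta)^{\theta-1})$ questions without restricting question size, but its proof considers two-tuple questions. Theorem 3.1 shows that a restriction is necessary. In general, the bound applies to the total number of tuples shown.

**Learning Boolean Formulas:** With one head and two-tuple tests, learning bodies is the problem of learning a monotone DNF from membership queries. Abasi, Bshouty and Mazzawi [2] learn at most $\theta$ terms of at most $r$ variables with $O(r^{\theta-1}+r\theta\log n)$ queries. The exponent $\theta-1$ for a single head is thus theirs. Running their algorithm for each head would improve the $n^{\theta+1}$ of [1] to $n^\theta$ when $\theta$ is given. Our shared probes remove the remaining factor of $n$.

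Angluin, Frazier and Pitt [3] learn Horn formulas with $O(k^2n)$ membership queries and $O(kn)$ equivalence queries. Our method of charging questions to shrinking stored tuples follows the spirit of their analysis. Their equivalence oracle can also supply a legal tuple that the hypothesis wrongly rejects. A test of many tuples cannot search for one, which is why we maintain $\Gamma\subseteq\Sigma$. Arimura [4] learns acyclic first-order Horn sentences using entailment-based queries.

**Acyclic Closure Systems:** Hammer and Kogan [8] studied the normal form of §2.1.2. Lemma 2.1 records standard properties of convex geometries. The clauses that Extract produces correspond to the critical circuits of Korte and Lovász (see [9, 10]). Defrain, Ohana and Vilmin [5] compute the critical base of a bounded-degree acyclic system from its irreducible closed sets, which our learner is not given. Visiting closed sets in lexicographic order goes back to Ganter [6].

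## 5. Conclusion & Future Work

Acyclic qhorn queries can be learned with an optimal $O(kn)$ questions. Causal density and depth determine how many tuples those questions must contain, through the exponent $\theta^d-1$.

Three problems remain open. Our trade-off is tight for $s\ge n+k$, and smaller questions also make existential conjunctions harder to learn [1, Lemma 3.4]. At depth 2 and beyond, our lower bound uses a linear number of expressions, so smaller queries may admit better bounds. Finally, although unrestricted cycles are intractable [1, Theorem 2.1], queries whose dependency graphs have small strongly connected components may be efficiently learnable.
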